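# Circular Fields Can Stop the Robot: An Analysis of Rest Points, Capture by Moving Obstacles and Missed Goals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Circular field (CF) planners avoid obstacles with a force that is perpendicular to the velocity. Since such a force does no work, it is widely held to be unable to create local minima. In this paper, we ask whether it can nevertheless stop the robot, and we show that the normalized CF force analyzed by Becker, Köhler, Haddadin and Müller can. This force is undefined at zero relative velocity, so we fade it out below a speed $\varepsilon$ and let $\varepsilon\to0$. Outside degenerate cases, the sign of an explicit function then decides whether the robot can be held at rest relative to the obstacles. The traps fill open sets and withstand small disturbances. The minimum velocity safeguard of the planner does not prevent them in two situations. First, a moving obstacle can tow the robot to infinity. For a planar head-on encounter with a point obstacle faster than the minimum velocity, we determine the exact interval of offsets that lead to capture in the limit of high gains and a distant goal. Second, if the obstacles are static and their field is smooth and nonzero at the goal, then almost every motion starting near the goal state converges to a wrong position. For an overdamped goal controller, this includes a set of positive measure of classical solutions whose velocity never vanishes.

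## I. Introduction

Robots that share their workspace with people need to react to obstacles within a control cycle. Artificial potential fields [3] achieve this, but repulsion and attraction can cancel and leave the robot in a local minimum. Circular fields [4], [5], [6] and gyroscopic forces [7] were designed to remove this defect. They turn the velocity without changing its magnitude. The energy of the goal controller therefore remains a Lyapunov function, and the invariance principle suggests that the robot can only come to rest at the goal.

The last step requires the avoidance force to vanish with the velocity, as a Lorentz force does. In the planner of Becker, Köhler, Haddadin and Müller [1], which builds on [2], the force depends only on the *direction* of the relative velocity. It keeps its full strength however slowly the robot moves. This raises the question that we study: *can such a force hold the robot at rest, although it does no work?*

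*Related work:* The closest analysis is [1]. For static obstacles in the plane, it characterizes the collisions with a point obstacle and proves robustness to disturbances. Its Theorem 3 asserts almost global goal convergence if the goal force is eventually always active. Moving obstacles are left open. A normalized relative velocity is also used in the extension to manipulators [8]. Limit cycles are a known way for CF planners to fail [1], [5], and recent implementations counter failures by simulating many agents [9]. Undesired equilibria have been established for controllers based on barrier functions [10]. To our knowledge, rest points caused by the CF force have not been analyzed.

Our methods have the following sources. For discontinuous systems, the invariance principle must take all limiting values of the force into account [11], [12]. Drivas and Mailybaev [13] study homogeneous non-Lipschitz singularities by rescaling time. They show that solutions can arrive at the singularity in finite time, and they distinguish trapping from expelling regularizations. We use their rescaling and prove that, for the CF force, a whole class of regularizations is trapping. Finally, the normalized CF force has the algebraic form of a Gaussian thermostat [14].

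*Contribution:* In Section III, we give a sign criterion for rest points and prove that the resulting traps are robust. In Section IV, we show that obstacles moving faster than the minimum velocity can tow the robot forever. We also compute the capture interval of a planar head-on encounter for high gains and a distant goal. In Section V, we prove that a goal at which the field of static obstacles is smooth and nonzero is missed from almost every nearby state. Hence, [1, Theorem 3] needs an additional hypothesis. We then show that smoothing the force restores this theorem for solutions that keep their distance from the obstacles, but that the robot only creeps through a trap. All statements about what happens after a stop refer to the solution concept of Section II-B.

*Notation:* We write $\|a\|$ for the Euclidean norm, $\hat a=a/\|a\|$, and $\mathbf i_1,\mathbf i_2,\mathbf i_3$ for the standard basis. For a unit vector $e$, the projection onto $e^\perp$ is $P_e=I-ee^T$. Positive constants $c,C$ may change from line to line.

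## II. Circular Field Motion Planner

### A. Steering Force

We consider a unit point mass at $x\in\mathbb R^n$, $n\in\{2,3\}$, with the control law of [1],
$$\ddot x=F_{\rm CF}+k_{\rm VLC}F_{\rm VLC}.\tag{1}$$
The obstacles consist of finitely many distinct points $o_i+ut$ with a common constant velocity $u$, which may be zero. Each point has a fixed unit magnetic field vector $b_i$. In the plane, $b_i=\pm\mathbf i_3$. We work in the frame of the obstacles and set
$$y=x-ut,\qquad v=\dot y,\qquad s=\|v\|,\qquad e=v/s .$$
With the gain $k_{\rm CF}>0$ and the range $D>0$, define
$$E(y)=k_{\rm CF}\sum_{i:\ \|y-o_i\|\le D}\frac{(y-o_i)\times b_i}{\|y-o_i\|^2}.$$
The sum of the CF forces in [1] is then
$$F_{\rm CF}=e\times(E\times e)=P_eE .\tag{2}$$
We call $y$ *regular* if $\|y-o_i\|\notin\{0,D\}$ for all $i$. The field $E$ is smooth near regular points.

The goal force is $F_{\rm VLC}=-k_v(\dot x-v_g(x))$. Here, $v_g(x)$ is the vector $(k_p/k_v)(x_g-x)$, shortened to length $v_{\max}$ if it is longer, $x_g$ is the goal, and $k_p,k_v>0$. Thus,
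$$F_{\rm VLC}=f-k_vv,\qquad f(t,y)=k_v\big(v_g(y+ut)-u\big).\tag{3}$$
The factor $k_{\rm VLC}$ equals $1$, except that it equals $0$ if
$$\dot x\cdot F_{\rm VLC}\le0,\quad \|\dot x\|\le v_{\min}\quad\text{and}\quad\|x-x_g\|>\xi,\tag{4}$$
where $v_{\min},\xi>0$. We call (4) the *safeguard*, and (1)–(4) the *complete planner*. The safeguard is inactive near the goal. Moreover, it monitors the absolute velocity, whereas (2) is singular at zero relative velocity.

### B. Behavior at Zero Relative Velocity

To avoid the division by zero in (2), fix a Lipschitz function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$ and $\chi(r)\to1$ as $r\to\infty$. The *attenuated planner* uses
$$F^\varepsilon_{\rm CF}=\chi(s/\varepsilon)\,P_eE,\qquad\varepsilon>0 .$$
This covers replacing the speed in the denominators by $\sqrt{s^2+\varepsilon^2}$, by $s+\varepsilon$ or by $\max(s,\varepsilon)$. The attenuated force is Lipschitz in $v$ and still perpendicular to $v$.

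**Definition 1.** A *motion* is a locally uniform limit, along a sequence $\varepsilon\to0$, of solutions $(y,v)$ of the attenuated planner with a fixed initial state.

By the Arzelà–Ascoli theorem, motions exist and can be continued as long as they keep away from the obstacle points. Whenever $v\neq0$, they satisfy (1). The switches at the range boundaries and in (4) are understood in the sense of Filippov [11]. In our results on motions, range boundaries are only crossed transversally and the safeguard is never triggered.

## III. Rest Points

In this section, we separate speed and heading (Section III-A) and derive the criterion for rest points (Section III-B).

### A. Auxiliary Dynamics

Let $k_{\rm VLC}=1$ and define
$$H=f+E,\qquad \sigma=f\cdot H .$$
Abbreviate $\chi=\chi(s/\varepsilon)$ and $H_\chi=(1-\chi)f+\chi H$. The attenuated dynamics are
$$\dot v=f-k_vv+\chi P_eE=H_\chi-\gamma v,\qquad \gamma=k_v+\chi\,\frac{E\cdot e}{s},\tag{5}$$
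where $\gamma:=k_v$ at $v=0$. For fixed $\varepsilon$ and bounded $E$, the coefficient $\gamma$ is bounded. For $v\ne0$, the components of (5) along and across $e$ are
$$\dot s=f\cdot e-k_vs,\qquad s\,\dot e=P_eH_\chi .\tag{6}$$
A motion satisfies (5) and (6) with $\chi=1$ whenever $v\neq0$.

The CF force does not appear in the equation for $s$. However, at low speed it aligns the heading with $H$ almost instantly. If $\sigma<0$, this heading opposes the goal force, which then brakes the robot.

**Definition 2.** A pair $(f,E)$ is *trapping* if $f\cdot(f+E)<0$ and $f,E$ are linearly independent.

### B. Trapping under Disturbances

In the following theorem, $f$ and $E$ are arbitrary measurable functions of time. A disturbance force can therefore be included in $f$.

**Theorem 1.** *Let $f_0,E_0\in\mathbb R^n$ and $H_0=f_0+E_0$. There are constants $\kappa,c,C>0$, independent of $\varepsilon$, such that the following holds for every solution of (5) on an interval $[t_0,t_1]$ on which $\|f-f_0\|+\|E-E_0\|\le\kappa$.*

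*(i) If $f_0\cdot H_0>0$, then there is a fixed unit vector $m$ with $m\cdot\dot v\ge c$ whenever $s\le\kappa$. In particular, no motion can remain at rest.*

*(ii) Let $(f_0,E_0)$ be trapping and $m=\hat f_0+\hat H_0$. If $m\cdot v(t_0)\ge0$, then*
$$s(t)\le C\max\{s(t_0)-c(t-t_0),\ \varepsilon\},\qquad t\in[t_0,t_1].\tag{7}$$

*Proof.* *Case (i):* We have $\|P_eE_0-E_0/2\|=\|E_0\|/2$. Hence, for all $e$ and all $\chi\in[0,1]$, the vector $f_0+\chi P_eE_0$ lies in the ball with center $z_0=f_0+E_0/2$ and radius $\|E_0\|/2$. Moreover, $\|z_0\|^2-\|E_0\|^2/4=f_0\cdot H_0>0$. With $m=\hat z_0$, we obtain
$$m\cdot\dot v\ge\|z_0\|-\|E_0\|/2-(1+k_v)\kappa,$$
which is positive for small $\kappa$.

*Case (ii):* We first confine the heading and then construct a Lyapunov function.

**Part I.** Since $f_0$ and $H_0$ are linearly independent,
$$m\cdot\hat f_0=m\cdot\hat H_0=1+\hat f_0\cdot\hat H_0>0 .$$
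For small $\kappa$, it follows that $m\cdot H_\chi>0$ for all $\chi\in[0,1]$. By (5), $m\cdot v$ solves a linear equation with positive forcing. Hence, it remains nonnegative.

**Part II.** For $K>0$, let
$$G(e)=f_0\cdot e-K\|H_0\|\big(1-(e\cdot\hat H_0)^2\big).$$
The closed hemisphere $m\cdot e\ge0$ does not contain $-\hat H_0$. On this hemisphere, the second term of $G$ vanishes only at $e=\hat H_0$, where the first term is negative. By compactness, we can fix $K$ and $c_0>0$ such that $G\le-2c_0$ on the hemisphere.

Define $\Phi=s\exp(-Ke\cdot\hat H_0)$. By (6),
$$\dot\Phi=\exp(-Ke\cdot\hat H_0)\big[f\cdot e-k_vs-K\hat H_0\cdot P_eH_\chi\big].$$
The bracket is at most $G(e)+(1+K)\kappa+K(1-\chi)\|E\|$. Choose $\kappa$ small and $C_0$ large, such that it is at most $-c_0$ whenever $s\ge C_0\varepsilon$. Then, $\dot\Phi\le-c_0\exp(-K)$ whenever $\Phi\ge C_0\exp(K)\varepsilon$. Since $\Phi/s$ lies between $\exp(-K)$ and $\exp(K)$, this proves (7). ∎

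Trapping pairs occur for all gains.

**Lemma 1.** *If $f_0\times b_i\ne0$, then there are regular points $y$ arbitrarily close to $o_i$ such that $(f,E(y))$ is trapping for all $f$ in a fixed neighborhood of $f_0$.*

*Proof.* The vectors $d\times b_i$ fill the plane $b_i^\perp$. Thus, there is a unit vector $d_0$ such that $d_0\times b_i$ is not parallel to $f_0$ and has a negative inner product with it. For unit vectors $d$ near $d_0$, we have $E(o_i+rd)=k_{\rm CF}(d\times b_i)/r+O(1)$ as $r\to0$. Both conditions of Definition 2 therefore hold for small $r$, and regular points are dense. ∎

In the plane, the hypothesis of Lemma 1 simply means $f_0\ne0$.

**Corollary 1.** *Let $u=0$, and let $y_0$ be a regular point at which $(f,E)$ is trapping. Suppose that $\|y_0-x_g\|<\xi$ or that the safeguard is removed. For every sufficiently small ball around $y_0$, there is a nonempty open set of initial states whose motions stop in this ball in finite time and remain at rest. For small $\varepsilon$, the attenuated planner stays in the ball for a time of at least $c/\varepsilon$. Both statements persist under all disturbance forces of norm at most some $z_{\max}>0$ that does not depend on $\varepsilon$.*

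*Proof.* Choose the ball so that $\|f-f(y_0)\|+\|E-E(y_0)\|\le\kappa/2$ and $k_{\rm VLC}=1$ on it, and let $z_{\max}=\kappa/2$. Start in the concentric ball of half the radius, with $m\cdot v>0$ and a small speed $s_0$. By (7), the distance traveled before leaving the ball is at most $C(s_0^2+\varepsilon t)$. This gives the bound on the exit time. Letting $\varepsilon\to0$ in (7) gives $s(t)=0$ for $t\ge s_0/c$. ∎

Around static obstacles far from the goal, the safeguard keeps the robot from slowing down this much. The next two sections treat situations in which it cannot.

## IV. Capture by Moving Obstacles

### A. Arbitrary Gains

**Corollary 2.** *Suppose that $\|u\|>v_{\min}$ and $u\times b_i\neq0$ for some $i$. For every sufficiently late initial time, there is a nonempty open set of initial states from which every motion of the complete planner satisfies $\dot x(t)=u$ for all large $t$.*

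*Proof.* By (3), $f(t,y)\to f_0:=-k_v(v_{\max}+\|u\|)\hat u$ as $t\to\infty$, uniformly for bounded $y$. By Lemma 1, $(f_0,E(y_0))$ is trapping at some regular point $y_0$. The proof of Corollary 1 now applies. The safeguard is not triggered, because (7) gives $\|\dot x\|\ge\|u\|-s>v_{\min}$ for small $s_0$ and $\varepsilon$. ∎

These initial states already have a small relative velocity. We next show that capture also happens to a robot that arrives at full speed.

### B. Head-On Encounter with a Point Obstacle

Consider a single obstacle point in the plane, located at $ut$ with $u=-\|u\|\mathbf i_1$, and let $b=-\mathbf i_3$. The other sign of $b$ gives the mirror image. The robot cruises in the opposite direction with a lateral offset $\delta\in(-D,D)$ and enters the range at $t=0$:
$$x(0)=\big(-\sqrt{D^2-\delta^2},\ \delta\big),\qquad\dot x(0)=v_{\max}\mathbf i_1,\qquad x_g=(L,\delta).$$
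We multiply all three gains $k_{\rm CF},k_p,k_v$ by $1/\mu$, which is equivalent to giving the robot the mass $\mu$. We continue to compute $f$ and $E$ with the unscaled gains. Let
$$F=k_v(v_{\max}+\|u\|),\qquad f_0=F\mathbf i_1,\qquad\lambda=k_{\rm CF}/F .$$
For large $L$, we have $\|f-f_0\|\le C/L$ for all $t\ge0$ and $\|y\|\le D$. With $r=\|y\|$,
$$H_0(y):=f_0+E(y)=F\Big(1-\frac{\lambda y_2}{r^2},\ \frac{\lambda y_1}{r^2}\Big).\tag{8}$$
Within the range, $f_0\cdot H_0$ is therefore negative exactly on the open disc $\mathcal S$ whose diameter joins the obstacle to the point $(0,\lambda)$.

Define
$$\delta_-=\min_{0<r\le D}\Big(\frac{r^2}{\lambda}+\lambda\ln\frac Dr\Big),\qquad \delta_+=\min_{0<r\le D}\Big(r+\lambda\ln\frac Dr\Big).\tag{9}$$
The minimizers are $\min(D,\lambda/\sqrt2)$ and $\min(D,\lambda)$, respectively. This gives
$$\delta_+-\delta_-=\begin{cases}\dfrac{1-\ln2}{2}\,\lambda&\text{if }\lambda\le D,\\[2mm] D-D^2/\lambda&\text{if }\lambda\ge\sqrt2\,D.\end{cases}\tag{10}$$
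For every $\lambda>D$, we have $\delta_-\le D^2/\lambda<D=\delta_+$. Hence, $0<\delta_-<\delta_+\le D$ holds for all $\lambda>0$.

**Lemma 2.** *Let $\Gamma$ be the integral curve of $H_0$ that starts at $x(0)$.*

*(i) If $\delta_-<\delta<\delta_+$, then $\Gamma$ meets $\mathcal S$ before it leaves the half-plane $y_1<0$.*

*(ii) If $\delta<\delta_-$ or $\delta>\delta_+$, then $\Gamma$ leaves the range transversally at a point with $y_1>0$, and $f_0\cdot H_0>0$ on the whole arc up to this point.*

*Proof.* By (8), $y_2-\lambda\ln r$ is a first integral of $H_0$, and $H_0\cdot y=Fy_1$. Thus, $r$ decreases along $\Gamma$ while $y_1<0$, and
$$y_2=Y(r):=\delta-\lambda\ln(D/r).$$
This part of $\Gamma$ ends at the largest $r_0\in(0,D)$ with $|Y(r_0)|=r_0$. Along it, $f_0\cdot H_0$ has the sign of $r^2/\lambda-Y(r)$.

If $\delta<\delta_+$, then $Y(r)<r$ on $(0,D]$, and hence $Y(r_0)=-r_0$. If in addition $\delta>\delta_-$, then $Y(r_1)>r_1^2/\lambda>0$ for some $r_1<D$. Since $Y$ is increasing, $r_1>r_0$, which proves (i).

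If $\delta<\delta_-$, then $Y(r)<r^2/\lambda$ on $(0,D]$. If $\delta>\delta_+$, then $\lambda<D$ and $Y(\lambda)>\lambda$. In this case, $r_0>\lambda$ and $Y(r)\le r<r^2/\lambda$ on $[r_0,D]$. In both cases, $f_0\cdot H_0>0$ up to and including the axis $y_1=0$. The first integral and $f_0\cdot H_0$ are even in $y_1$, so $\Gamma$ continues as its own mirror image. This proves (ii). ∎

For high gains, the robot follows $\Gamma$ and has too little kinetic energy to continue against the goal force.

**Theorem 2.** *Suppose that $v_{\min}<\min\{v_{\max},\|u\|\}$, and fix $\delta\in(-D,D)$ with $\delta\ne\delta_\pm$. There are $\mu_0,L_0>0$ such that, for $0<\mu<\mu_0$ and $L>L_0$, every motion of the complete planner behaves as follows.*

*(i) If $\delta_-<\delta<\delta_+$, then the robot never collides and never leaves the range. Moreover, $x(t)-ut$ converges and $\dot x(t)\to u$. In particular, $\|x(t)-x_g\|\to\infty$.*

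*(ii) Otherwise, the robot passes the obstacle and leaves the range in finite time, without a collision or a stop.*

The proof is given in Appendix A.

By (10), a stronger avoidance force does not help. As $\lambda\to\infty$, the capture interval fills half of all offsets. These offsets are positive, which is the critical case of [1]: the robot approaches on one side and is told to pass on the other. For the same offset and sufficiently high gains and goal distance, the opposite sign of $b$ leads to case (ii). A virtual agent [2] that selects the sign in time therefore avoids this capture.

## V. Goal Convergence

Throughout this section, the obstacles are static, so that $y=x$.

### A. A Goal within Range of an Obstacle

Near the goal, $f$ is small while $E$ need not be. The robot can then move essentially only in the direction of $E$. Let
$$\mathcal U_\rho=\{(x,v):\ k_p\|x-x_g\|^2+\|v\|^2<\rho^2\}.$$

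**Theorem 3.** *Let $u=0$, and let $x_g$ be a regular point with $E(x_g)\ne0$. For all sufficiently small $\rho$, the set $\mathcal U_\rho$ is forward invariant and collision free, $k_{\rm VLC}=1$ on it, and the following holds.*

*(i) For almost every initial state in $\mathcal U_\rho$, the motion is unique and converges to a state $(x_\infty,0)$ with $x_\infty\ne x_g$.*

*(ii) For almost every initial state in $\mathcal U_\rho$ with $v(0)\cdot E(x_g)\ge0$, the component of $x_\infty-x(0)$ orthogonal to $E(x_g)$ has norm at most $C\rho^2$, where $C$ does not depend on $\rho$.*

*(iii) If $k_v^2>4k_p$, then there is a nonempty open set of initial states in $\mathcal U_\rho$ for which $v(t)\ne0$ for all $t\ge0$.*

The proof is given in Appendix B.

By (ii), the lateral position error is not corrected at all to first order. For a single obstacle point in the plane, the hypothesis holds whenever $0<\|x_g-o_1\|<D$, for both signs of $b_1$.

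**Remark 1.** The hypothesis of [1, Theorem 3] is satisfied on $\mathcal U_\rho$, but its conclusion fails there. By (i) and (iii), this does not depend on Definition 1. For an overdamped goal controller, a set of positive measure of classical solutions converges to wrong positions without ever reaching $v=0$. The proof in [1] treats the CF force as zero at rest. In their discussion of the safeguard, the authors of [1] mention the assumption that the CF force is inactive near the goal, but it is not a hypothesis of their theorem. Theorem 3 shows that an assumption of this kind is necessary.

### B. The Attenuated Planner

For fixed $\varepsilon$, the energy argument of [1], [4] is valid. We include it for completeness.

**Proposition 1.** *Let $u=0$ and $\varepsilon>0$. Every solution of the attenuated planner that keeps a uniformly positive distance from the obstacle points, and has $k_{\rm VLC}=1$ for all large $t$, converges to $(x_g,0)$.*

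*Proof.* We have $f=-\nabla U$ for a radially unbounded function $U\ge0$, and $\frac{d}{dt}(s^2/2+U)=-k_vs^2$ for large $t$. Hence, $s^2$ is integrable. Since $\dot v$ is bounded, $v\to0$. Then, $\chi(s/\varepsilon)\to0$ and $\dot v=f(x)+o(1)$. Integration over $[t,t+1]$ yields $f(x(t))\to0$, that is, $x(t)\to x_g$. ∎

Thus, the limits $t\to\infty$ and $\varepsilon\to0$ do not commute. The next result shows that the delay of order $1/\varepsilon$ in Corollary 1 cannot be improved in general. At a trapping point, write $E=-\alpha\hat f+\beta\nu$, where $\nu\perp f$ is a unit vector, $\alpha>\|f\|$ and $\beta>0$.

**Proposition 2.** *Let $u=0$, and let $\chi$ be smooth with $\chi'>0$ on $(0,\infty)$. Suppose that $\bar x$ solves*
$$\frac{d\bar x}{d\tau}=\chi^{-1}\big(\|f\|/\alpha\big)\,\nu,\qquad\tau\in[0,T],\tag{11}$$
*and visits only points that satisfy the hypotheses of Corollary 1. Then, the solution of the attenuated planner that starts at rest at $\bar x(0)$ satisfies $x(\tau/\varepsilon)\to\bar x(\tau)$ uniformly on $[0,T]$ as $\varepsilon\to0$.*

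The proof is given in Appendix C. Since $\nu\perp f$, the limiting path keeps a constant distance from the goal.

## VI. Conclusion

A normalized CF force can stop the robot by turning it against its own goal force. Outside degenerate cases, the sign of $f\cdot(f+E)$ decides where this is possible. The safeguard does not prevent it next to sufficiently fast obstacles or near the goal. We obtained the exact capture interval of a planar head-on encounter for high gains and a distant goal. We also showed that a goal in a smooth nonzero static field is missed from almost every nearby state.

We have not classified points with $\sigma=0$, or with $\sigma<0$ and $E\parallel f$. The behavior after a stop was established for attenuations of the force. Sampling the unattenuated force, or adding white noise, may select other continuations.

## Appendix

### A. Proof of Theorem 2

We first set $k_{\rm VLC}\equiv1$ and justify this in Part IV. The left-hand sides of (5) and (6) now carry the factor $\mu$. Since $\|f\|\le F$ and $s(0)=F/k_v$, we have $s\le F/k_v$ at all times.

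Parametrize $\Gamma$ by arc length and let $a(y)=f_0\cdot\hat H_0(y)$. Using Lemma 2, choose a compact arc $\Gamma([0,\ell_1])$ as follows.

- In case (i), the arc lies in $y_1<0$, and $a<0$ on $\Gamma([\ell_0,\ell_1])$ for some $\ell_0\in(0,\ell_1)$.
- In case (ii), the arc extends slightly beyond the exit from the range, and $a>0$ on it. Here, $H_0$ is continued by (8), and we follow the motion only until it leaves the range.

Let $\mathcal T$ be a compact neighborhood of the arc that avoids the obstacle and the zero of $H_0$. We require $y_1<0$ on $\mathcal T$ in case (i), and $a>0$ on $\mathcal T$ in case (ii).

We choose a small $\eta>0$, and then $\mu$ and $1/L$ small depending on $\eta$. Constants $C$ do not depend on these three parameters. All estimates are derived while $y\in\mathcal T$ and the path length $\ell(t)=\int_0^ts\,dt'$ is at most $\ell_1$. Part III shows that the first condition never fails before the second.

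**Part I: Heading.** As in [1], let $R=y\cdot v$, so that $R(0)<0$. Since $E\cdot y=0$, (5) gives
$$\mu\dot R=\mu s^2+f\cdot y-\gamma R .$$
For small $\mu$ and $1/L$, the forcing is negative as long as $y_1$ is negative and bounded away from zero. Hence, $R<0$ for the attenuated solutions and $R\le0$ for their limits. In case (i), this holds throughout, and the robot stays in range. In case (ii), it holds near the entry point.

Let $\phi\in[0,\pi]$ be the angle between $e$ and $H_0(y)$. In case (i), we have $e\cdot y\le0$ and $-\hat H_0\cdot y\ge c$. Thus, there is a fixed $\phi_0>0$ with $\phi\le\pi-\phi_0$ whenever $v\ne0$. In case (ii), $\phi(0)<\pi/2$, and we set $\phi_0=\pi/2$. Using (6) and $\|\frac d{dt}\hat H_0(y)\|\le Cs$, we obtain
$$\mu s\dot\phi\le-\|H_0\|\sin\phi+C(\mu+1/L)\le-c_\eta<0\quad\text{if }\eta\le\phi\le\pi-\phi_0 .\tag{12}$$

We take $\eta<\phi(0)$, which is positive by (8). Since $s$ is Lipschitz, $\int dt/s$ diverges on either side of a zero of $s$. By (12), $\phi$ therefore reaches $\eta$ before any stop, at a time $t_\eta\le C\mu/c_\eta$. Afterwards, $\phi\le\eta$ until the first stop.

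In case (i), this bound also holds after every restart. Indeed, let $(t_a,t_b)$ be a component of $\{s>0\}$ with $s(t_a)=0$, and suppose that $\phi(t)>\eta$ at some $t$ in it. By (12), $\phi>\eta$ on $(t_a,t]$. Integrating (12) backwards then makes $\phi$ unbounded near $t_a$, which is impossible.

**Part II: Speed.** On $[0,t_\eta]$, the heading turns monotonically from $\mathbf i_1$ towards $H_0$, because $\|H_0\|\sin\phi$ dominates the error $C/L$ in (6). It turns by less than $\pi$, since $y$ moves only by $O(\mu/c_\eta)$. Hence, $f_0\cdot e$ decreases. The function $J=k_vs-f_0\cdot e$ thus satisfies $J(0)=0$ and $\mu\dot J\ge-k_v(J+C/L)$. It follows that $J\ge-C/L$.

For $t\ge t_\eta$, consider instead $J=k_vs-a(y)$, for which $J(t_\eta)\ge-C\eta$. When $v\ne0$, Part I gives $\mu\dot J\ge-k_v(J+C\eta)$. Almost everywhere on $\{v=0\}$, we have $\dot J=0$. Consequently,
$$k_vs\ge a(y)-C\eta,\qquad t\ge t_\eta .\tag{13}$$
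In case (ii), (13) holds up to the first stop and bounds $s$ away from zero. Hence, there is no stop. In both cases, we have shown that
$$k_vs\ge f_0\cdot e-C\eta\qquad\text{whenever }v\neq0 .\tag{14}$$

**Part III: Path.** Regard $y$ as a function of $\ell$. By Part I, $\|dy/d\ell-\hat H_0(y)\|\le\eta$ almost everywhere, except on an initial piece of length at most $\eta$. Grönwall's inequality yields $\|y(\ell)-\Gamma(\ell)\|\le C\eta$. In particular, the robot remains in the interior of $\mathcal T$.

In case (ii), this estimate and (13) show that the robot leaves the range in finite time, close to the exit point of $\Gamma$.

In case (i), (6) gives, for $\ell\ge\ell_0$,
$$\frac d{dt}\frac{\mu s^2}{2}\le\big(a(\Gamma(\ell))+C\eta\big)\dot\ell .$$
If $\ell$ reached $\ell_1$, we would obtain
$$0\le\frac{\mu F^2}{2k_v^2}+\int_{\ell_0}^{\ell_1}a(\Gamma(\ell))\,d\ell+C\eta .$$
This is false for small $\eta$ and $\mu$, because the integral is a fixed negative number. Hence, $\ell(t)<\ell_1$ for all $t$, and $y(t)$ converges. Since $s$ is integrable and Lipschitz, $v\to0$.

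**Part IV: Safeguard.** Multiplying (14) by $s/k_v$ gives
$$(\dot x-u)\cdot(\dot x-v_{\max}\mathbf i_1)\ge-C\eta,$$
which also holds if $v=0$. The left-hand side is negative on the open disc with diameter $[u,v_{\max}\mathbf i_1]$. By assumption, this disc contains the closed disc $\|\dot x\|\le v'$ for some $v'>v_{\min}$. For small $\eta$, every motion without the safeguard therefore satisfies $\|\dot x\|>v'$.

By compactness, the attenuated solutions satisfy $\|\dot x\|>v_{\min}$ on each bounded time interval under consideration, once $\varepsilon$ is small. Thus, they never trigger (4), and the complete planner has the same motions. ∎

### B. Proof of Theorem 3

Choose coordinates with $x_g=0$ and $E(0)=h\mathbf i_1$, $h>0$. A subscript $\perp$ denotes the components orthogonal to $\mathbf i_1$, and we write $x=(\ell,q)$ with $q=x_\perp$. For small $\rho$, the field $E$ is smooth, $f=-k_px$ and $\|x\|<\xi$ on $\mathcal U_\rho$. The energy $k_p\|x\|^2+s^2$ has the derivative $-2k_vs^2$, so $\mathcal U_\rho$ is forward invariant. Constants below do not depend on $\rho$, which we decrease as needed.

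The proof has five parts. We show that the heading aligns with $H$, identify the end point, and reduce (i) to a claim about pairs of solutions. We then prove this claim and, finally, (ii) and (iii).

**Part I: Alignment.** Let $v(0)\ne0$. In the time $d\theta=dt/s$, (6) becomes
$$x'=s^2e,\qquad s'=s(f\cdot e-k_vs),\qquad e'=P_eH(x).\tag{15}$$
This system is smooth, and its solutions in $\mathcal U_\rho$ exist for all $\theta\ge0$. They describe the classical solution up to the time $t_*=\int_0^\infty s\,d\theta\in(0,\infty]$.

Where $e_1\le-1/2$, the divergence of (15) with respect to $dx\,ds\,de$ is
$$f\cdot e-2k_vs-(n-1)H\cdot e\ge h/4 .$$
The states whose solutions stay in this region form a forward invariant set of finite volume. Since the flow expands its volume, it is a null set, and we discard it.

For $|e_1|\le1/2$, we have $e_1'=h(1-e_1^2)+O(\rho)\ge h/2$. Every remaining solution therefore has $e_1\ge1/2$ from some time $\theta_0$ on. From $e_\perp'=H_\perp-(H\cdot e)e_\perp$, it follows that
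$$\|e_\perp\|\le\exp\big(-h(\theta-\theta_0)/4\big)+C\rho,\qquad\theta\ge\theta_0 .\tag{16}$$

Write $v=w(1,p)$ with $w>0$, and let $p_*(x)=H_\perp/H_1$, so that $p_*(0)=0$. Then, (5) with $\chi=1$ reads
$$\dot\ell=w,\quad\dot q=wp,\quad\dot w=-k_p\ell-k_vw+N(x,p),\quad w\dot p=-H_1(p-p_*),\tag{17}$$
where
$$N(x,p)=\frac{E_1\|p\|^2-E_\perp\cdot p}{1+\|p\|^2}.$$
Both $N$ and its derivative vanish at $(0,0)$. Define
$$\omega=\frac{p-p_*(x)}{w^2},\qquad B(x,p)=Dp_*(x)\,(1,p).$$
A direct calculation gives
$$w\dot\omega=-(H_1+2\dot w)\,\omega-B .\tag{18}$$
Fix $C_0>0$ with $\|B\|\le hC_0/4$ near $(0,0)$. By (16), eventually $p=O(\rho)$, and then $H_1+2\dot w\ge h/2$. In this situation, $w\frac d{dt}\|\omega\|\le-hC_0/4$ whenever $\|\omega\|\ge C_0$. Since $\int^{t_*}dt/w=\infty$, every remaining solution enters the set
$$\mathcal N=\{(x,v)\in\mathcal U_\rho:\ w>0,\ \|\omega\|\le C_0\}.$$
On $\mathcal N$, we have $p=O(\rho)$. The same inequality thus shows that $\mathcal N$ is forward invariant under (15).

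With $g(x)=-k_p\ell+N(x,p_*(x))$, solutions in $\mathcal N$ satisfy
$$\dot w=g-(k_v+O(\rho))w,\qquad\dot g=-(k_p+O(\rho))w .\tag{19}$$

**Part II: End point.** In $\mathcal N$, the coordinate $\ell$ is increasing and bounded. Hence, the path has finite length, and $x$ tends to a point $x_\infty$ as $t\to t_*$. Since the energy is monotone, $s$ converges. Its limit is zero, because $\int s^2d\theta<\infty$. Therefore, $e\to\hat H(x_\infty)$ and
$$\dot s\to\sigma(x_\infty)/\|H(x_\infty)\| .$$
As $s$ is positive and tends to zero, $\sigma(x_\infty)\le0$. In the same way, (19) gives $g(x_\infty)\le0$.

*Case a):* $\sigma(x_\infty)=0$. Since $e=\hat H(x)+O(s^2)$, we have $|\dot s|\le C(\|x-x_\infty\|+s)$. By Grönwall's inequality, $\|x-x_\infty\|+s$ cannot reach zero in finite time. Thus, $t_*=\infty$, and the classical solution is the unique motion.

*Case b):* $\sigma(x_\infty)<0$. Then, $t_*<\infty$. Suppose that $x_\infty$ does not belong to
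$$\mathcal G=\{x:\ q=\ell\,p_*(x)\}.$$
This is the set on which $x$ is parallel to $H(x)$, or equivalently, on which $f$ and $E$ are linearly dependent. The pair $(f,E)$ is then trapping at $x_\infty$. Since $e\to\hat H(x_\infty)$, we have $m\cdot v(t_0)>0$ for all $t_0<t_*$ close to $t_*$. As in Corollary 1, every motion is at rest after the time $t_0+s(t_0)/c$. Letting $t_0\to t_*$ shows that the motion is unique and stays at $x_\infty$.

**Part III: Reduction.** Since $0\in\mathcal G$, statement (i) follows if the initial states with $x_\infty\in\mathcal G$ form a null set. Let $\zeta=w\omega$. Then, $(\ell,q,w,\zeta)$ are smooth coordinates on $\{w>0\}$.

*Claim: Two distinct solutions that start in $\mathcal N$ with the same $(\ell,w,\zeta)$ cannot both end on $\mathcal G$.*

Given the claim, Fubini's theorem shows that the Borel set of states in $\mathcal N$ that end on $\mathcal G$ is null. Its preimages under the flow of (15) at integer times are null as well. By Part I, they contain all remaining states that end on $\mathcal G$.

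**Part IV: Proof of the claim.** Suppose that both solutions end on $\mathcal G$. We mark the second one by a tilde and denote differences by $\Delta$. The system $\dot\ell=w$, $\dot w=-k_p\ell-k_vw$ is asymptotically stable. Choose a quadratic norm $\|\cdot\|_*$ in which it contracts at a rate $2c_1>0$, and set
$$X=\|(\Delta\ell,\Delta w)\|_*,\qquad Q=\|\Delta q\|,\qquad Z=\|\Delta\zeta\|,\qquad M=X+Q+Z .$$
From $p=p_*(x)+w\zeta$, we get $\|\Delta p\|\le CM$. By (18), $\dot\zeta=-A\zeta/w-B$, where $A=H_1+\dot w$ is a smooth function of $(x,w,p)$ with $A\ge h/2$. Subtracting the two equations gives
$$w\,\Delta\dot\zeta=-A\,\Delta\zeta+\tilde\omega\,(A\,\Delta w-w\,\Delta A)-w\,\Delta B .$$
We now use (17), $\|\tilde\omega\|\le C_0$, and the fact that $w$, $p$ and the derivative of $N$ are $O(\rho)$. As long as both solutions move,
$$|\dot Q|\le C\rho M,\qquad\dot X\le-2c_1X+C\rho M,\qquad w\dot Z\le-\tfrac h2Z+C_1X+C\rho M .$$

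Let $K=4C_1/h$. Initially, $X=Z=0<Q$. Consider the region $X\le Q$, $Z\le KQ$, with $\rho$ small. In this region, $X=Q$ implies $\dot X<\dot Q$, and $Z=KQ$ implies $\dot Z<K\dot Q$. Hence, the region is never left, and
$$X(t)\le Q(t),\qquad Q(t)\ge Q(0)\exp(-C\rho t).\tag{20}$$

*Case a): Neither solution stops.* By Part II, both end points satisfy $\sigma=0$. On $\mathcal G$, this holds only at $x=0$. Integrating $dq/d\ell=p$ up to the end point gives $\|q\|\le C\rho|\ell|$ for each solution. Hence, $|N|\le C\rho\|(\ell,w)\|_*$. By (17), both solutions are $O(\exp(-c_1t))$. This contradicts (20) for small $\rho$.

*Case b): A solution stops.* After relabeling, the first solution stops at a time $t_1$, and the second one does not stop earlier. Let $Q_1=Q(t_1)>0$. By (20),
$$\|\tilde x(t_1)-x_\infty\|+\tilde w(t_1)\le CQ_1 .$$
Together with $g(x_\infty)\le0$, this gives $g(\tilde x(t_1))\le CQ_1$. Let $\Lambda=\tilde\ell(t)-\tilde\ell(t_1)$. While the second solution continues to move, (19) yields
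$$\dot{\tilde w}\le CQ_1-k_p\Lambda/2 .$$
We multiply by $\tilde w=\dot\Lambda$ and integrate to obtain
$$0\le CQ_1^2+CQ_1\Lambda-k_p\Lambda^2/4 .$$
Thus, $\Lambda\le CQ_1$, and $\tilde q$ changes by at most $C\rho Q_1$ after $t_1$. The two end points therefore satisfy $|\Delta\ell|\le CQ_1$ and $\|\Delta q\|\ge Q_1/2$.

On the other hand, the derivative of $x\mapsto\ell p_*(x)$ is $O(\rho)$. Since both end points lie on $\mathcal G$, they satisfy $\|\Delta q\|\le C\rho(|\Delta\ell|+\|\Delta q\|)$. This is a contradiction for small $\rho$, which proves the claim and (i).

**Part V: Statements (ii) and (iii).** If $e_1(0)\ge0$, we can take $\theta_0\le1/h$ in Part I. The path length before $\theta_0$ is at most $\rho^2/h$. The path length after $\theta_0$ is at most $C\rho$, because $e_1\ge1/2$. Hence, (16) gives $\int_0^\infty s^2\|e_\perp\|\,d\theta\le C\rho^2$, which proves (ii).

Finally, let $k_v^2>4k_p$ and consider the states in $\mathcal N$ with $k_vw<2g(x)$. This set has nonempty interior: take $q=0$, a small $\ell<0$, $p=p_*(x)$ and a sufficiently small $w$. If $k_vw=2g$, then (19) gives
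$$\frac d{dt}\Big(\frac{k_v}2w-g\Big)=\Big(k_p-\frac{k_v^2}4+O(\rho)\Big)w<0 .$$
The set is therefore forward invariant. On it, $g>0$ and thus $\dot w\ge-Cw$, so $w$ never vanishes. This proves (iii). ∎

### C. Proof of Proposition 2

With $\tau=\varepsilon t$ and $W=v/\varepsilon$, the dynamics become
$$\frac{dx}{d\tau}=W,\qquad\varepsilon^2\frac{dW}{d\tau}=f+\chi(\|W\|)P_eE-\varepsilon k_vW .$$
Freeze $x$ and consider the fast system $W'=f+\chi(r)P_eE$, where $r=\|W\|$. With $e_f=e\cdot\hat f$ and $e_\nu=e\cdot\nu$, it gives
$$r'=\|f\|e_f,\qquad re_\nu'=\beta\chi(1-e_\nu^2)-(\|f\|-\alpha\chi)e_fe_\nu .$$
Let $r_*=\chi^{-1}(\|f\|/\alpha)$. On the half-space $e_\nu>0$, the function
$$V=-\|f\|\ln e_\nu+\int_{r_*}^r\frac{\alpha\chi(\varrho)-\|f\|}{\varrho}\,d\varrho$$
has compact sublevel sets and satisfies
$$V'=-\frac{\|f\|\,\beta\,\chi(r)\,(1-e_\nu^2)}{re_\nu}\le0 .$$
A solution with $e\equiv\nu$ must have $r=r_*$. The vector field is smooth on this half-space, so the invariance principle shows that $W_*=r_*\nu$ attracts all of it.

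The linearization at $W_*$ is
$$(r-r_*)'=\|f\|e_f,\qquad r_*e_f'=-\alpha\chi'(r_*)(r-r_*)-\beta\chi(r_*)e_f .$$
For $n=3$, there is the additional eigenvalue $-\beta\chi(r_*)/r_*$. Hence, the linearization is Hurwitz.

The solution that starts at $W=0$ leaves the origin with velocity $f$. By (5), its component $W\cdot\nu$ solves a linear equation with the forcing $\beta\chi(r)$, so it immediately becomes positive. After a bounded fast time, $W$ is therefore arbitrarily close to $W_*$. By continuous dependence, the same holds for the full system if $\varepsilon$ is small.

We conclude with Tikhonov's theorem [15, Ch. 11]. It states that, if a smooth branch of fast equilibria is exponentially stable along a compact piece of the reduced solution, and the fast variable starts close to this branch, then the slow variable converges uniformly to the reduced solution on that piece. Here, the reduced equation is (11). ∎
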